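\documentclass[pra,onecolumn,amsfonts,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,braket}
\newcommand{\para}[1]{\medskip{\em #1}\/.---}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\tM}{\widetilde M}
\newcommand{\tOm}{\widetilde\Omega}
\newtheorem{thm}{Theorem}
\newtheorem{lm}[thm]{Lemma}

\begin{document}

\title{Exact relaxation and a dynamical transition at infinite temperature\\
in spin models with a transverse random energy field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the relaxation of the transverse spins in the Sherrington-Kirkpatrick model with a transverse random energy field of any fixed strength $\Gamma>0$.
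The $N$ spins start from a product state along the field axis, chosen independently of the disorder.
We prove that, as $N\to\infty$ at times of order $\sqrt N$, the distribution of any fixed set of these spins is a mixture of solutions of a classical master equation, with an explicit energy-dependent rate.
The limiting relaxation function has a transition that does not appear in the high-temperature free energy.
It decays exponentially for $\Gamma<1$, as a stretched exponential at $\Gamma=1$, and as a power law with an exact exponent for $\Gamma>1$.
The solution extends to classical Hamiltonians of bounded degree and bounded couplings, including the Ising model and the quantum random energy model.
\end{abstract}

\maketitle

\para{Introduction}
The random energy model (REM)~\cite{Der81} gives independent Gaussian energies to all configurations of $N$ spins.
Shiraishi~\cite{Shi24} placed a REM along the $x$ axis and added it to the Sherrington-Kirkpatrick (SK) model, or to another few-body classical Hamiltonian, along the $z$ axis.
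Adapting a method of Manai and Warzel~\cite{MW20}, he showed that the free energy always coincides with that of one of the two terms.
The dynamics was left open.
We ask whether the solvability extends to relaxation: given the classical couplings, can one compute how spins prepared along the $x$ axis lose their orientation?

The best studied member of this family is the quantum REM, in which the classical Hamiltonian is a uniform field.
Rigorous results cover its free energy~\cite{MW20}, its low-lying spectrum~\cite{MW23}, and its mixing time in contact with a bath~\cite{DM26}.
Ergodicity of the isolated system at infinite temperature has been predicted by numerics and approximations~\cite{LPS14,Bir21}, and a physical theory relating spin relaxation to diffusion in Hilbert space was proposed in Ref.~\cite{Lun26}.

These systems are Anderson models on the hypercube.
In high dimension one expects the coherent potential approximation~\cite{Sov67,Vel69} to become exact~\cite{VV92}, and this approximation amounts to a free convolution~\cite{NS95}.
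Asymptotic freeness, however, controls only a bounded number of collisions, whereas a given spin flips only after about $N$ of them.
Rigorous results that go beyond a bounded number of collisions in Anderson models assume weak disorder in a fixed dimension~\cite{ESY07,BDH25,And26}.
Similarly, the rate equation of Ref.~\cite{VM11} is derived for a weak random-matrix coupling.
Here the hopping and the disorder have comparable strength, and $1/N$ is the only small parameter.

In this Letter we obtain the large-$N$ relaxation exactly, for product initial states at infinite temperature and times of order $\sqrt N$.
Each classical coupling becomes a random flip of the spins it contains, at a rate proportional to its square.
The proportionality factor depends on the conserved energy, and its behavior at rare energies produces a transition from exponential to power-law decay.
To our knowledge, both results are new even for the quantum REM.

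\para{Solvable relaxation in the SK model}
Let $X_i,Z_i$ be Pauli matrices, and write $X_I=\prod_{i\in I}X_i$, and likewise $Z_I$ and $\xi_I$.
The Hamiltonian is
\begin{equation}
H=H_{\rm cl}+\Gamma R,\qquad R=\sum_{\xi\in\{\pm1\}^N}\mathcal E_\xi\ket{\xi}\bra{\xi},
\label{H}
\end{equation}
where $X_i\ket\xi=\xi_i\ket\xi$ and the $\mathcal E_\xi$ are independent $\mathcal N(0,N)$ variables.
For the SK model, $H_{\rm cl}=N^{-1/2}\sum_{i<j}J_{ij}Z_iZ_j$ with independent standard Gaussians $J_{ij}$.
We put $X_I(t)=e^{itH}X_Ie^{-itH}$ and
\begin{equation}
A=H_{\rm cl}/\sqrt N,\qquad V=\Gamma R/\sqrt N,\qquad h=A+V,\qquad V_\xi=\braket{\xi|V|\xi},\qquad \tr=2^{-N}{\rm Tr}.
\end{equation}

The solution is built from two Gaussians $\sA\sim\mathcal N(0,v)$ and $\sV\sim\mathcal N(0,\Gamma^2)$, where $v=1/2$ for the SK model.
On the upper half-plane $\Cp$, let
\[
m_1(\omega)=\bbE(\sA-\omega)^{-1},\qquad m_2(\omega)=\bbE(\sV-\omega)^{-1},\qquad \theta_j(\omega)=-1/m_j(\omega)-\omega .
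\]
The $\theta_j$ extend to bounded continuous functions on the closed half-plane, with strictly positive imaginary part.
For $\im z\ge0$, the map $\omega\mapsto z+\theta_1(z+\theta_2(\omega))$ therefore sends $\Cp$ into a compact subset of $\Cp$.
By the Schwarz-Pick lemma, the equations
\begin{equation}
\omega_1=z+\theta_2(\omega_2),\qquad \omega_2=z+\theta_1(\omega_1)
\label{sub}
\end{equation}
have a unique solution in $\Cp\times\Cp$.
It is continuous in $z$ and analytic for $\im z>0$.
These are the subordination equations of free convolution~\cite{BB07}, and they give
$m:=m_1(\omega_1)=m_2(\omega_2)=-1/(\omega_1+\omega_2-z)$.
Let $\eta_j=\im\omega_j$, and for real $z=E$ define
\begin{equation}
\rho(E)=\frac{\im m}{\pi},\qquad
\rho(E|V_\xi)=\frac{\eta_2}{\pi|V_\xi-\omega_2|^2},\qquad
\gamma(E)=\frac{2\eta_1^2}{\im m}\,\bbE|\sA-\omega_1|^{-4}.
\label{rate}
\end{equation}
These functions are continuous and positive.
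The first two are probability densities, by Stieltjes inversion.

\begin{thm}\label{t:SK}
Consider the SK model with $\Gamma>0$.
Fix a finite nonempty set $I$ and $s\ge0$, and let $\xi=\xi^{(N)}$ be any deterministic configurations.
Then, in probability as $N\to\infty$,
\begin{equation}
\braket{\xi|X_I(s\sqrt N)|\xi}-\xi_I\int\rho(E|V_\xi)\,e^{-2|I|\gamma(E)s}\,dE\to0 .
\end{equation}
\end{thm}

Thus an $x$ measurement of finitely many spins has the statistics of a classical procedure.
One draws $E$ from $\rho(\cdot|V_\xi)$ and then flips the spins independently at rate $\gamma(E)$.
The rate equals the golden-rule value $2\pi\rho(E)$ multiplied by $\bbE|\sA-\omega_1|^{-4}/(\bbE|\sA-\omega_1|^{-2})^2$.
This extra factor is unbounded in $E$ when $\Gamma^2<3v$, and it causes the following transition.

\begin{thm}\label{t:tail}
Let $v,\Gamma,\nu>0$, $\kappa=\Gamma^2/v$, and $\cC(s)=\int\rho(E)e^{-2\nu\gamma(E)s}dE$.
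As $s\to\infty$,
\begin{equation}
\begin{aligned}
-\ln\cC(s)&\sim 2\nu s\min\gamma,\quad\text{with }\min\gamma>0, &&\text{if }\kappa<2,\\
-\ln\cC(s)&\asymp\sqrt s &&\text{if }\kappa=2,\\
\cC(s)&=s^{-\alpha+o(1)},\quad\text{with }\alpha=\max\{1,(\kappa-2)^{-1}\}, &&\text{if }\kappa>2.
\end{aligned}
\end{equation}
The same holds with $\rho(E|V_\xi)$ in place of $\rho(E)$, for any fixed value of $V_\xi$.
\end{thm}

Here $\asymp$ means that the ratio stays between two positive constants.
For the SK model the transition is at $\Gamma=1$, and the exponent varies continuously for $1<\Gamma^2<3/2$.
The high-temperature free energy of Ref.~\cite{Shi24} is singular at a different point, $\Gamma=1/\sqrt2$.

\para{Extension to other classical Hamiltonians}
Let $H_{\rm cl}=\sum_{1\le|S|\le k}a_SZ_S$, with $k$ fixed and real deterministic couplings that may depend on $N$.
The part that anticommutes with $X_I$ is $W_I=\sum_{|S\cap I|\ {\rm odd}}a_SZ_S$.
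For a fixed finite nonempty set $I$, we assume that there are constants $K,v>0$ and $\nu_I\ge0$ such that
\begin{gather}
\max_i\tr W_{\{i\}}^2\le K,\qquad \tr e^{A^2/K}\le K,
\label{A1}\\
\tr f(A)\to\bbE f(\sA),\qquad \tr[W_I^2f(A)]\to\nu_I\,\bbE f(\sA)\qquad\text{for all bounded continuous }f.
\label{A2}
\end{gather}
These conditions hold if the couplings are bounded, each spin enters boundedly many terms, and the limits $v=\lim N^{-1}\sum_Sa_S^2>0$ and $\nu_I=\lim\sum_{|S\cap I|\ {\rm odd}}a_S^2$ exist.
They also cover the SK model, with $\nu_I=|I|$.
Both facts are checked in the End Matter, so that Theorem~\ref{t:SK} follows from the next result.

\begin{thm}\label{t:gen}
Assume \eqref{A1} and \eqref{A2}.
For $\Gamma>0$, $s\ge0$, deterministic $\xi=\xi^{(N)}$, and bounded uniformly continuous real $f$,
\begin{equation}
\bbE\left|\braket{\xi|f(h)X_I(s\sqrt N)|\xi}-\xi_I\int f(E)\rho(E|V_\xi)\,e^{-2\nu_I\gamma(E)s}\,dE\right|\to0 .
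\label{main}
\end{equation}
\end{thm}

The exponential in \eqref{main} is the decay of $\xi_I$ in the Markov process that flips each set $S$ at rate $\gamma(E)a_S^2$.
The function $f$ identifies $E$ as the conserved energy divided by $\sqrt N$.
The quantum REM is the case $\Gamma=1$, $H_{\rm cl}=B\sum_iZ_i$.
It has $v=B^2$, so its transition is at $|B|=1/\sqrt2$.

The expectation in \eqref{main} does not depend on $\xi$.
Averaging over $\xi$ gives $\tr[X_I(s\sqrt N)X_I]\to\cC(s)$ in mean, with $\nu=\nu_I$.
If $\nu_I>0$, we also obtain weak eigenstate thermalization for $X_I$: in any orthonormal eigenbasis of $H$,
\[
2^{-N}\sum_n\braket{n|X_I|n}^2\to0\quad\text{in probability}.
\]
Indeed, the left side is at most $\int_0^\infty\lambda e^{-\lambda s}\tr[X_I(s\sqrt N)X_I]\,ds$, and we may let $N\to\infty$ and then $\lambda\to0$.

\para{Proof of Theorem~\ref{t:gen}: setting}
We call the configurations $x,y,u,a\in\{\pm1\}^N$ sites, with basis vectors $e_x$ and Hamming distance $|x-y|$.
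The matrix $V$ is diagonal with independent entries, and $A$ is real symmetric with zero diagonal.
Every function of the $Z_i$ is translation invariant, so its diagonal entries equal its normalized trace.
Put
\[
\mu=N^{-1/2},\qquad \Theta=N^{-0.45},\qquad p=N^{0.01},\qquad \ell=\lceil\ln N\rceil,\qquad L=\ell^{10},
\]
\[
B_x=\{y:|y-x|\le L\},\qquad \varrho_x(y)=\min(|y-x|,\ell^2L),\qquad w^x_y=e^{-\varrho_x(y)/L}.
\]
Fix $E\in\mathbb R$, let $z=E+i\eta$ with $N^{-2}\le\eta\le2$, and take $N$ large.
Constants $C,c>0$ do not depend on $N$, $\eta$, or the sites.
We write $F\lesssim F'$ for $F\le\ell^CF'$.
A quantity is {\it negligible} if it is smaller than every power of $1/N$.

Choose a closed rectangle $\cK\subset\Cp$ whose interior contains the closure of the union of the ranges of $\omega\mapsto z+\theta_1(z+\theta_2(\omega))$ for $0\le\eta\le2$.
We also require it to contain all $\omega$ with $\im\omega\ge1$ and $|\omega-E|\le2+\sup_N\tr A^2$.
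Now replace $m_1(\omega)$ by $\tr(A-\omega)^{-1}$ in \eqref{sub}.
By \eqref{A2} and Brouwer's theorem, there is still a solution with $\omega_2\in\cK$ at distance at least $c$ from $\partial\cK$.
By uniqueness, it tends to the solution in \eqref{rate} as $N\to\infty$ and $\eta\to0$.
In the resolvent estimates, $\omega_j,\eta_j,m$ refer to this finite-$N$ solution.
We set
\[
M=(A-\omega_1)^{-1},\qquad \Sigma=z-\omega_1=-\theta_2(\omega_2)=\omega_2+1/m .
\]

Let $G=(h-z)^{-1}$.
The Schur formula gives $G_{xx}=1/(V_x-\Omega_x)$ with $\Omega_x=z+\langle Ae_x,G^{(x)}Ae_x\rangle$, where $G^{(x)}$ is the resolvent with $x$ removed.
To absorb large values of $V$, define
\[
d_x=|V_x+i|,\qquad g_{xy}=d_xd_y|G_{xy}|\ \ (x\ne y),\qquad g_{xx}=0,\qquad \cM_x=\max_u\sum_yw^x_yg_{yu}^2 .
\]
With $\hat A=A-z-i$ we have
\begin{equation}
(V+i)G=1-\hat AG,\qquad (V+i)G(V+i)=V+i-\hat A+\hat AG\hat A .
\label{crude}
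\end{equation}
Hence $\sum_ug_{xu}^2$, $|\Omega_x|$, and $(d_x|G_{xx}|)^{\pm1}$ are always at most $N^C$.
The following two lemmas are proved in the End Matter.

\begin{lm}\label{l:loc}
Let $\tM=(A-D)^{-1}$, where $D$ is diagonal and $\im D\ge c$.
For all $x$, $i$, and real $|t|\le\ell^{-7}$,
\begin{equation}
\|e^{t\varrho_x}\tM e^{-t\varrho_x}\|\le C,\qquad \sum_{y:\,y_i\ne x_i}|\tM_{yx}|^2\lesssim\mu^2 .
\label{loc}
\end{equation}
In particular, $|\tM_{yx}|\lesssim\mu$ for $y\neq x$, and $\tM e_x$ has norm $O(e^{-\ell^3})$ outside $B_x$.
\end{lm}

\begin{lm}\label{l:law}
For each $x$ and $\eta\in[N^{-2},2]$, with probability at least $1-e^{-p/2}$,
\begin{equation}
|\Omega_x-\omega_2|+\max_ug_{xu}\le\Theta,\qquad \cM_x\le CL,\qquad \max_i\sum_{y:\,y_i\ne x_i}w^x_yg_{yx}^2\le N^{-1/5}.
\label{law}
\end{equation}
\end{lm}

We next record how $G$ depends on one energy.
Let $\bbE_y$ average over $V_y$, let $F^{[y]}$ be $F$ with $V_y$ independently resampled, and put $\Delta_yF=F^{[y]}-F$.
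All bounds on $\Delta_y$ below are uniform in the resampled value.
Neither $\Omega_y$ nor $\phi^y=Ge_y/G_{yy}$ depends on $V_y$, and
\begin{equation}
\Delta_yG_{au}=(\Delta_yG_{yy})\,\phi^y_a\phi^y_u .
\label{rank}
\end{equation}
Let $\Pi$ be the nearest-point projection onto $\cK$.
Define the diagonal matrix $\sigma$ and the scattered amplitudes $q^u$ by
\[
\sigma_y=-\theta_2(\Pi\Omega_y),\qquad q^u_y=d_u(\sigma_y-V_y)G_{yu}\ \ (y\ne u),\qquad q^u_u=0 .
\]
Then $|q^u_y|\asymp g_{yu}$.
If $\Omega_y\in\cK$ and $y\ne u$, we have $d_y|G_{yy}|\asymp1$ and
\begin{equation}
\bbE_yq^u_y=d_u\phi^y_u\,[(\sigma_y-\Omega_y)m_2(\Omega_y)-1]=0,\qquad |\Delta_yq^u_y|\le Cg_{yu}.
\label{center}
\end{equation}
If also $\Omega_a\in\cK$, then
\begin{equation}
|\Delta_y\sigma_a|\le C\min(1,g_{ay}^2),\qquad
\Delta_yq^u_a=\tau_{yu}q^y_a+O\big(g_{ay}^2(g_{au}+g_{yu})\big),\qquad |\tau_{yu}|\le Cg_{yu},
\label{diff}
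\end{equation}
where the second relation is for $a\ne y,u$.
For the first, \eqref{rank} gives $|\Delta_yG_{aa}|\le Cg_{ay}^2/d_a^2$.
Thus $|\Delta_y\Omega_a|\le Cg_{ay}^2$ when $g_{ay}\le c$, and otherwise we use that $\sigma$ is bounded.
The second then follows from \eqref{rank}, with $\tau_{yu}=(\Delta_yG_{yy})d_u\phi^y_u/(d_yG_{yy})$.
Without any assumption on $\Omega_y$ and $\Omega_a$, the bounds on differences hold with $N^C$ in place of $C$.

The last ingredient is conservation of probability.
For $\psi=d_uGe_u$ we have
\begin{equation}
\hat q:=(A-\omega_1)\psi=d_ue_u+(\Sigma-V)\psi=c_ue_u+q^u+(\Sigma-\sigma)\psi,\qquad c_u=d_uG_{uu}(\sigma_u-\Omega_u).
\label{qhat}
\end{equation}
For a real diagonal $\chi$ with $\|\chi\|\le1$, let $T=(\chi M-M^*\chi)/(2i)-\eta_1M^*\chi M$.
Using $\psi=M\hat q$ and $\im m=\eta_1\|Me_y\|^2$, we find
\begin{equation}
\langle\hat q,T\hat q\rangle=\chi_ud_u^2\im G_{uu}-\eta\langle\psi,\chi\psi\rangle,\qquad
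T_{yy}=\eta_1\sum_a|M_{ay}|^2(\chi_y-\chi_a).
\label{ward}
\end{equation}
By \eqref{loc}, $Te_y$ has norm $O(e^{-\ell^3})$ outside $B_y$.
We shall show that amplitudes at different sites do not interfere in \eqref{ward}.
This is a version of the $T$-equation strategy of Refs.~\cite{EKYY13,BDH25}.

\para{Proof of Theorem~\ref{t:gen}: the rate}
Fix $\lambda>0$, and take $\eta=\lambda/N$, $u=\xi$, and $\chi=\xi_IX_I$.
We claim that
\begin{equation}
Y:=\Big(1+\frac{\nu_I\gamma(E)}{\lambda}\Big)\eta\langle\psi,\chi\psi\rangle-d_\xi^2\im G_{\xi\xi}\to0\quad\text{in probability}.
\label{Y}
\end{equation}
It suffices to prove $\bbE[\zeta Y]\to0$ for $\zeta=\max(-1,\min(1,Y))$.
Abbreviate $g_y=g_{y\xi}$ and $q=q^\xi$.
Write $\hat q=\hat q_\xi e_\xi+q+r$, where $r_\xi=0$ and $r_y=(\Sigma-\sigma_y)\psi_y$ otherwise.

Call $x$ {\it regular} if \eqref{law} holds at $x$ and $d_x\le N^{0.01}$.
The translation exchanging $y$ and $\xi$, together with $\sum_yg_y^2\le N^C$, gives
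\[
\bbE\sum_yg_y^2\,1[\text{some site of }B_y\cup\{\xi\}\text{ is not regular}]\le e^{-p/3}.
\]
The sums below run over sites or over pairs with $|x-y|\le L$, and their terms are at most $N^C(g_x^2+g_y^2)$.
Since $|B_y|\le e^{\ell^C}$, the terms in which $x$, $y$, or $\xi$ is not regular have negligible total expectation.
We omit them from now on.
The identity $\eta\|\psi\|^2=d_\xi^2\im G_{\xi\xi}\le C$ then gives
\begin{equation}
\sum_yg_y^2\le CN^{1.02},\qquad \|r\|^2\le C\Theta^2N .
\label{norms}
\end{equation}

We also need the sensitivity of $\zeta$ to $V_y$ for $y\ne\xi$.
Since $\eta\|\phi^y\|^2=\im\Omega_y\le C$, Eq.~\eqref{rank} gives $|\Delta_y\zeta|\le Cg_y(g_y+k_y)$ with $k_y=\eta|\langle\chi\psi,\phi^y\rangle|\le C$.
Moreover, $k_y\le Cd_y\eta|(G^*\chi\psi)_y|$, so $\sum_yk_y^2\le CN^{1.02}$.
With $P_y=1-\bbE_y$, it follows that
\begin{equation}
|\Delta_y\zeta|\le C\Theta,\qquad \sum_y|P_y\zeta|^2g_y^2\le C\Theta^4N^{1.02}=CN^{-0.78}.
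\label{zeta}
\end{equation}

Let $M'=\chi M\chi$.
The operators $M,M',W_I$ commute, and $\chi A\chi=A-2\mu W_I$.
Hence
\[
M'-M=2\mu W_IMM',\qquad T=i\mu\,\chi MM'^*W_I .
\]
All fixed moments of $W_I$ under $\tr$ are bounded, by hypercontractivity~\cite{OD14}.
Therefore $\|Te_y\|\le C\mu$ and $\|(T+\chi T\chi)e_y\|\le C\mu^2$.
The latter bounds the entries $T_{xy}$ with $\chi_x=\chi_y$.
Let $T^\circ$ retain the entries of $T$ with $0<|x-y|\le L$.
If $\chi_x\ne\chi_y$, then $x_i\ne y_i$ for some $i\in I$.
The Cauchy-Schwarz inequality and \eqref{law} thus give
\begin{equation}
\sum_x|T^\circ_{xy}|g_{xy}\le C\mu N^{-0.1}+C\mu^2\sqrt L\le CN^{-0.6}.
\label{row}
\end{equation}
By \eqref{ward} and \eqref{A2}, the diagonal entries are
\begin{equation}
T_{yy}=\chi_y\frac{\eta_1}{2}\tr|M-M'|^2=\frac{\chi_y}{N}\Big(2\eta_1\nu_I\,\bbE|\sA-\omega_1|^{-4}+o(1)\Big).
\label{Tdiag}
\end{equation}

By \eqref{crude}, each of $q$ and $r$ is the column at $\xi$ of a translation-covariant random matrix $Q$ with $\|Q\|\le N^C$.
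For any function $F$ of the $Z_i$, we get $\bbE\|FQe_\xi\|^2=\bbE\tr(Q^*F^*FQ)\le N^C\tr|F|^2$.
Apply this to $W_I1[|W_I|>N^{0.01}]$ and to the part of $\chi T$ with range greater than $L$.
It shows that, up to negligible errors in mean square, $T$ acts on $q$ and $r$ with norm at most $C\mu N^{0.01}$, and its entries with $|x-y|>L$ can be dropped.
By \eqref{norms}, $\bbE|\langle r,Tr\rangle|\to0$ and $\bbE\|T^\circ(q+2r)\|^2\le CN^{0.04}$.
The terms containing $\hat q_\xi$ are $\lesssim\mu$, because $\hat q$ has norm $\lesssim1$ on $B_\xi$.
The diagonal cross term is $O(\|q\|\|r\|/N)$.
Consequently, up to an error that tends to zero in mean,
\begin{equation}
\langle\hat q,T\hat q\rangle=\sum_yT_{yy}|q_y|^2+{\rm Re}\,\langle q+2r,T^\circ q\rangle .
\label{split}
\end{equation}

Consider the second term.
The $P_y$ are commuting orthogonal projections in $L^2(\bbP)$.
For distinct $x,y\ne\xi$, using \eqref{center} once for $r$ and twice for $q$ gives
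\begin{align*}
\bbE[\zeta\bar r_xq_y]&=\bbE[(P_y\zeta)\bar r_xq_y]+\bbE[(P_y\bar r_x)(\bbE_y\zeta)q_y],\\
\bbE[\zeta\bar q_xq_y]&=\bbE[(P_y\zeta)\bar q_xq_y]+\bbE\big[(P_y\bar q_x)\big(P_x(\zeta q_y)-q_yP_y\zeta\big)\big].
\end{align*}
Sum these against $T^\circ_{xy}$.
By \eqref{zeta}, the first terms on the right contribute at most $C(N^{-0.78}N^{0.04})^{1/2}$.
For the remaining terms, \eqref{rank}, \eqref{diff}, and \eqref{zeta} give
\[
|P_yq_x|+\Theta^{-1}|P_yr_x|\le Cg_{xy}(g_x+g_y),\qquad |P_x(\zeta q_y)|+|q_yP_y\zeta|\le C\Theta(g_x+g_y).
\]
By \eqref{norms} and \eqref{row}, they contribute at most $C\Theta N^{-0.6}N^{1.02}=CN^{-0.03}$.

For the first term of \eqref{split}, write $\psi_y=d_\xi\phi^y_\xi/(V_y-\Omega_y)$.
Then $\bbE_y|q_y|^2=(\Xi+O(\Theta))\,\bbE_y|\psi_y|^2$, where
\[
\Xi=\frac{\bbE[|\sV-\Sigma|^2|\sV-\omega_2|^{-2}]}{\bbE|\sV-\omega_2|^{-2}}=\frac1{|m|^2}-\frac{\eta_2}{\im m}=\frac{\eta_1-\eta}{\im m}.
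\]
With \eqref{zeta}, this gives $|\bbE[\zeta(|q_y|^2-\Xi|\psi_y|^2)]|\le C\Theta\,\bbE g_y^2$.
Equations~\eqref{norms}, \eqref{Tdiag}, and \eqref{rate} now yield
\[
\bbE[\zeta\langle\hat q,T\hat q\rangle]=\frac{\nu_I\gamma(E)}{N}\,\bbE[\zeta\langle\psi,\chi\psi\rangle]+o(1).
\]
Comparison with \eqref{ward} proves $\bbE[\zeta Y]\to0$.

\para{Proof of Theorem~\ref{t:gen}: from energy to time}
Let $j_N(E)=(\eta/\pi)(G^*\chi G)_{\xi\xi}$.
Its modulus is at most $\im G_{\xi\xi}/\pi$, which is a probability density in $E$.
By Lemma~\ref{l:law}, this density approaches $\rho(E|V_\xi)$ in probability for each $E$.
Scheff\'e's lemma and \eqref{Y} give
\begin{equation}
\bbE\int\Big|j_N(E)-\frac{\lambda\,\rho(E|V_\xi)}{\lambda+\nu_I\gamma(E)}\Big|\,dE\to0 .
\label{L1}
\end{equation}
Put $C_N(s)=\xi_I\braket{\xi|f(h)X_I(s\sqrt N)|\xi}$.
Plancherel's theorem gives
\[
2\lambda\int_0^\infty e^{-2\lambda s}C_N(s)\,ds=\frac\eta\pi\int(f(h)G^*\chi G)_{\xi\xi}\,dE=\int f(E)j_N(E)\,dE+o(1).
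\]
By the Cauchy-Schwarz inequality, the square of the last error is at most
$\sup_{t}\int\frac{\eta|f(E)-f(t)|^2}{\pi((E-t)^2+\eta^2)}dE$, which tends to zero.
Thus the Laplace transform of the difference in \eqref{main} tends to zero in mean for every $\lambda>0$.
The difference is bounded, and exponentials span a dense subspace of $L^1(0,\infty)$.
Its average over any fixed time interval therefore tends to zero in mean.

It remains to prove equicontinuity.
Let $\bar C_N(s)=\bbE\tr[X_I(s\sqrt N)X_I]$.
By translation invariance,
\[
\bbE|C_N(s)-C_N(s')|^2\le2\|f\|_\infty^2\big(1-\bar C_N(s-s')\big).
\]
The function $\bar C_N$ is the characteristic function of a symmetric probability measure $\pi_N$.
By \eqref{L1}, $\int4\lambda^2(4\lambda^2+t^2)^{-1}\pi_N(dt)$ has a limit as $N\to\infty$, and this limit tends to $1$ as $\lambda\to\infty$.
The $\pi_N$ are therefore tight and the $\bar C_N$ are equicontinuous.
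This proves \eqref{main}.

\para{Proof of Theorem~\ref{t:tail}}
The function $\gamma$ is even, so we consider $E\to+\infty$.
Put $\epsilon_1=e^{-E^2/2v}$ and $\epsilon_2=e^{-E^2/2\Gamma^2}$, so that $\epsilon_1=\epsilon_2^\kappa$.
The asymptotic expansion of the complex error function gives $\theta_1(\omega)\sim-v/\omega$ and $\theta_1'(\omega)\sim v/\omega^2$ in the closed half-plane.
The same holds for $\theta_2$ with $\Gamma^2$ in place of $v$.
Hence $\omega_j=E+O(1/E)$.
At real points $E+O(1/E)$, we have $\im\theta_j=\im m_j/|m_j|^2\asymp E^2\epsilon_j$.
Integrating $\theta_j'$ vertically in \eqref{sub} gives
\[
\eta_1\asymp E^2\epsilon_2+\eta_2/E^2,\qquad \eta_2\asymp E^2\epsilon_1+\eta_1/E^2 .
\]
It follows that
\[
\eta_1\asymp E^2\epsilon_2+\epsilon_1,\qquad \eta_2\asymp E^2\epsilon_1+\epsilon_2,\qquad \im m=|m|^2(\eta_1+\eta_2)\asymp\epsilon_1+\epsilon_2 .
\]
In $\bbE|\sA-\omega_1|^{-4}$, the region $|\sA|\le E/2$ contributes $\asymp E^{-4}$, and the region $|\sA-{\rm Re}\,\omega_1|\le1/E$ contributes $\asymp\epsilon_1/\eta_1^3$.
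The rest contributes at most $E^4\bbP(|\sA|>E/2)=o(E^{-4})$.
Therefore $\gamma\asymp(\eta_1^2E^{-4}+\epsilon_1/\eta_1)/(\epsilon_1+\epsilon_2)$.
For $\kappa\le1$ this gives $\gamma\ge c/\eta_1\to\infty$.
For $\kappa>1$ it gives
\begin{equation}
\gamma(E)\asymp\epsilon_2+E^{-2}\epsilon_2^{\kappa-2},
\label{gam}
\end{equation}
while both $\rho(\pm E)$ and $\rho(\pm E|V_\xi)$ equal $\epsilon_2^{1+o(1)}$.

If $\kappa<2$, then $\gamma$ diverges at infinity and attains a positive minimum, which fixes the exponential rate.
If $\kappa=2$, then $\gamma\asymp(1+E^2)^{-1}$, and the claim follows from $\min_E[E^2+s/(1+E^2)]\asymp\sqrt s$.
If $\kappa>2$, then $\gamma=\epsilon_2^{1/\alpha+o(1)}$.
For small $\delta>0$, the energies with $\epsilon_2\le s^{-\alpha-\delta}$ contribute at least $s^{-\alpha-\delta+o(1)}$.
Those with $\epsilon_2\le s^{-\alpha+\delta}$ contribute at most $s^{-\alpha+\delta+o(1)}$, and the others contribute less than any power of $1/s$.
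Letting $\delta\to0$ completes the proof.

\para{Discussion}
For the Hamiltonians treated here, a transverse random energy field makes the infinite-temperature relaxation solvable along with the free energy.
The classical model enters only through its squared couplings.
In particular, a ferromagnet and a $\pm J$ spin glass on the same lattice have the same limiting relaxation.

Equation~\eqref{gam} suggests a heuristic picture of the transition.
At a rare large energy, the system rests in a deep level of $R$.
The first term describes tunneling to a nearby level of the same energy.
The second describes rare visits to eigenstates of $H_{\rm cl}$, which are long-lived and in which the $x$ spins precess coherently.
For $\Gamma^2<2v$ these visits prevent any slow tail.

Our results concern measurements at one final time, and the limit $N\to\infty$ is taken before $s\to\infty$.
We have not proved a Markov property for repeated measurements, and we have not treated nonzero energy densities.

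\section*{End Matter}

\subsection*{Verification of \eqref{A1} and \eqref{A2}}
For bounded degree and bounded couplings, one spin flip changes $A$ by $O(\mu)$.
The bounded-difference inequality gives \eqref{A1}.
The central limit theorem for dependency graphs of bounded degree gives the first limit in \eqref{A2}.
Deleting the boundedly many terms that share a spin with $W_I$ changes $A$ by $O(\mu)$ and makes it independent of $W_I$.
This gives the second limit.

For the SK model, $\max_iN^{-1}\sum_jJ_{ij}^2\le2$ with probability tending to one.
The values of $(A,W_I)$ at two $z$ configurations form a centered Gaussian vector.
Its covariance tends to ${\rm diag}(1/2,|I|,1/2,|I|)$ when the overlap tends to zero, which holds for all but a vanishing fraction of pairs.
Computing second moments, we find that $\tr f(A)$, $\tr[W_I^2f(A)]$, and $\tr e^{A^2/8}$ converge in probability to their Gaussian values.
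Every subsequence thus has a further subsequence along which \eqref{A1} and \eqref{A2} hold almost surely for large $N$.
The proof of Theorem~\ref{t:gen} applies along it, conditionally on $J$, and Theorem~\ref{t:SK} follows.

\subsection*{Proof of Lemma~\ref{l:loc}}
Let $\varphi$ be supported within distance $n\ge1$ of $x$.
In the $z$ basis it is a sign times a polynomial of degree at most $n$.
For a function $F$ of the $Z_i$, H\"older's inequality and hypercontractivity~\cite{OD14} give
\[
\|F\varphi\|\le(1+2/n)^{n/2}\,(\tr|F|^{2n+2})^{1/(2n+2)}\,\|\varphi\| .
\]
By \eqref{A1}, and by hypercontractivity again for $W_{\{i\}}$,
\begin{equation}
\|A\varphi\|\le C\sqrt n\,\|\varphi\|,\qquad \|W_{\{i\}}\varphi\|\le Cn^{k/2}\|\varphi\| .
\label{ball}
\end{equation}
Let $A_j$ be the part of $A$ that changes $\varrho_x$ by $j\ne0$.
It is a Fourier coefficient in $t$ of $e^{it\varrho_x}Ae^{-it\varrho_x}$ restricted to the ball of radius $\ell^{12}+k$, so $\|A_j\|\le C\ell^6$.
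Therefore $e^{t\varrho_x}Ae^{-t\varrho_x}-A=\sum_{0<|j|\le k}(e^{tj}-1)A_j$ has norm $O(1/\ell)$ for $|t|\le\ell^{-7}$.
Since $\|\tM\|\le C$, a Neumann series gives the first bound in \eqref{loc}, and hence the tail bound.
The sum in \eqref{loc} equals
\[
\tfrac14\|[X_i,\tM]e_x\|^2=\tfrac14\|\tM[A,X_i]\tM e_x\|^2\le C\mu^2\|W_{\{i\}}\tM e_x\|^2 .
\]
This is $\lesssim\mu^2$ by \eqref{ball} and the tail bound.

\subsection*{A concentration inequality}
We use a variant of Chatterjee's method of exchangeable pairs~\cite{Cha07}.
Below, $\bbE'$ averages over the resampled variable.

\begin{lm}\label{l:conc}
Let $F_u=\sum_yF_{uy}$, where the $F_{uy}$ are bounded functions of $V$.
Put $\cB_u=|\sum_y\bbE_yF_{uy}|$ and $\cV_u=\sum_y\bbE'|\Delta_yF_{uy}||\Delta_yF_u|$.
Suppose that $\sum_u(|F_u|^2+\cB_u^2+\cV_u)\le\Lambda$ always.
Then for $t>0$,
\[
\bbP\Big(\max_u|F_u|\ge5t\Big)\le\frac{8p\Lambda}{t^2}\Big[e^{-p}+\bbP\Big(\max_u(\cB_u^2+p\cV_u)>t^2\Big)\Big].
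\]
\end{lm}

It suffices to treat the four real families $\pm{\rm Re}\,F_u$ and $\pm\im F_u$ at the threshold $3t$.
Let $\Phi(s)=(e^{p\min(s/t-3,0)}-e^{-p})_+$.
It satisfies
\[
|\Phi(s)-\Phi(s')|\le(p/t)\,|s-s'|\,\big(\Phi(s)+\Phi(s')+e^{-p}\big).
\]
Exchanging $V_y$ with its copy gives $\bbE[(P_yF_{uy})\Phi(F_u)]=\frac12\bbE[\Delta_yF_{uy}\,\Delta_y\Phi(F_u)]$.
Summing over $y$ and using the same symmetry once more,
\[
\bbE[(F_u-\cB_u-p\cV_u/t)\Phi(F_u)]\le(p/t)e^{-p}\,\bbE\cV_u .
\]
Outside the event on the right side of the lemma, $\cB_u+p\cV_u/t\le2t$.
On that event we use $\Phi(s)\le\min(1,|s|/t)$, which gives $\sum_u(\cB_u+p\cV_u/t)\Phi(F_u)\le p\Lambda/t$.
The lemma follows by summing over $u$, since $(s-2t)\Phi(s)\ge(t/2)1[s\ge3t]$.

\subsection*{Proof of Lemma~\ref{l:law}}
Call $x$ {\it good} if $\Omega_x\in\cK$ and $\cM_x\le L^2$.
Suppose that, at a given $\eta$, each site fails to be good with probability at most $P$.
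Call an event {\it likely} if it fails with probability at most $e^{\ell^C}(P+e^{-p})$.
An intersection of $e^{\ell^C}$ likely events is likely.
We first show that \eqref{law} is likely, and then lower $\eta$ by induction.

It is likely that all sites within distance $3\ell^2L$ of $x$ are good.
For every such site $a$,
\begin{equation}
\max_u\sum_{y\in B_a}g_{yu}^2\lesssim1 .
\label{mass}
\end{equation}
By the Schur test, the kernel $g_{ay}^2$ then has operator norm $\lesssim1$ on $B_x\times B_x$.
The same holds when it is restricted to pairs of these good sites with $|a-y|\le L$.
On the whole hypercube its norm is always at most $N^C$.

In both applications of Lemma~\ref{l:conc}, the quantities $|F_u|$, $\cB_u$, and $\cV_u^{1/2}$ are always at most $e^{\ell^C}\max_{|y-x|\le\ell^2L}g_{yu}$.
This follows from the $N^C$ versions of \eqref{center} and \eqref{diff}.
We may therefore take $\Lambda=e^{\ell^C}$.

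\para{Step 1: the averaged medium}
Let $D=z-\sigma$ and $\tM=(A-D)^{-1}$, and write $\tM_{xx}=1/(\sigma_x-\tOm_x)$.
By the Schur formula, $\tOm_x$ is a holomorphic function of $(D_y)\in(\Cp)^{2^N}$ with values in $\Cp$.
It equals $\omega_2$ when all $D_y=\omega_1$.
Let $\dist$ be the hyperbolic distance.
Since $\theta_2$ is not an automorphism of $\Cp$, it contracts $\dist$ on $\cK$ by a factor $\vartheta<1$.
The Schwarz lemma for polydiscs gives
\[
\dist(\tOm_x,\omega_2)\le\max_y\dist(D_y,\omega_1)\le\vartheta\max_y\dist(\Pi\Omega_y,\omega_2).
\]
Thus $\tOm_x$ stays in a compact subset of $\Cp$, so $|\tM_{xx}|\asymp1$ and $|V_x-\tOm_x|\asymp d_x$.
By Lemma~\ref{l:loc}, replacing $D_y$ by $\omega_1$ outside $B_x$ changes $\tOm_x$ negligibly.
Up to a negligible error, we obtain
\begin{equation}
\dist(\tOm_x,\omega_2)\le\vartheta\max_{y\in B_x}\dist(\Pi\Omega_y,\omega_2).
\label{contr}
\end{equation}

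\para{Step 2: linear forms}
Consider $F_u=\sum_yb_yq^u_y$, where $b$ is supported in $B_x$, $\|b\|\le C$, and $\|b\|_\infty\lesssim\mu$.
We allow $b$ to be deterministic, or to be the random vector $b_y=\tM_{xy}1[y\in B_x\setminus\{x\}]$.
Equation~\eqref{qhat} says that $d_uGe_u=\tM(c_ue_u+q^u)$.
For the random choice of $b$, its $x$ component reads, up to negligible errors,
\begin{equation}
d_uG_{xu}\tM_{xx}(V_x-\tOm_x)=c_u\tM_{xu}+F_u\quad(u\ne x),\qquad
d_xG_{xx}\tM_{xx}(\Omega_x-\tOm_x)=F_x .
\label{ent}
\end{equation}
Here $|c_u\tM_{xu}|\lesssim\mu$, because $|c_u|\le C$ in $B_x$ and $|c_u|\le N^C$ everywhere.

Suppose that $\max_u(|F_u|+g_{xu})\lesssim t$ is likely for every $x$ and every such $b$, where $\mu\le t\le1$.
By \eqref{mass}, this holds for $t=1$.
We show that $t$ can be replaced by $\sqrt{p\mu t}$.

In the random case, $\Delta_y\tM=-\tM(\Delta_y\sigma)\tM^{[y]}$ and $\Delta_y\sigma_y=0$.
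Lemma~\ref{l:loc} gives
\[
\|\Delta_yb\|^2\le C\sum_a|\tM_{xa}|^2|\Delta_y\sigma_a|^2,\qquad |\Delta_yb_y|\lesssim\mu\sum_a|\tM_{xa}||\Delta_y\sigma_a| .
\]
We insert \eqref{diff} and use \eqref{mass} and the Schur test.
The sites $a\notin B_x$ contribute negligibly, so
\[
\sum_{y\in B_x}\|\Delta_yb\|^2\lesssim t^2,\qquad \sum_{y\in B_x}|\Delta_yb_y|^2\lesssim\mu^2 .
\]
Take $F_{uy}=b_yq^u_y$, which vanishes for $y=u$.
By \eqref{center}, $\bbE_yF_{uy}=\bbE'[(\Delta_yb_y)(q^u_y)^{[y]}]$, and hence $\cB_u\lesssim\mu$.
For $y\in B_x\setminus\{u\}$, Eq.~\eqref{diff} shows that $(q^u)^{[y]}$ has norm $\lesssim1$ on $B_x$.
It also gives
\[
|\Delta_yF_u|\lesssim\|\Delta_yb\|+g_{yu}(|F_y|+\mu)+\mu\sum_{a\in B_x}g_{ay}^2g_{au},
\]
where we used $\sum_{a\ne y,u}b_aq^y_a=F_y-b_uq^y_u$.
The right side has norm $\lesssim t$ as a vector indexed by $y\in B_x$.
Since $|\Delta_yF_{uy}|\lesssim\mu g_{yu}$, we get $\cV_u\lesssim\mu t$.
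Lemma~\ref{l:conc} and \eqref{ent} give the claimed improvement.

After four rounds, $t=(p\mu)^{15/16}\le N^{-0.459}$.
By \eqref{ent}, it is then likely that $|\Omega_a-\tOm_a|\lesssim N^{-0.459}$ for all $|a-x|\le\ell^2L$.
Iterating \eqref{contr} $\ell^2$ times gives $|\Omega_x-\omega_2|\lesssim N^{-0.459}$.
Thus the first bound in \eqref{law} is likely, and so is $\max_u|F_u|\le\Theta$.

\para{Step 3: local mass}
Write $w=w^x$, $\|\varphi\|_w=\|w^{1/2}\varphi\|$, and $U=\{y:|y-x|<\ell^2L\}$.
We use \eqref{ward} with $\chi_y=w_y$ or with $\chi_y=w_y1[y_i\ne x_i]$.
By \eqref{loc}, $\|w^{-1/2}Tw^{-1/2}\|\le C$.
In this step, $T^\circ$ denotes the whole off-diagonal part of $T$ on $U\times U$.
It obeys the same bound.

For $a\ne y$, choose a coordinate in which $a$ and $y$ differ.
Every site $a'$ differs there from one of them, so \eqref{loc} gives $\sum_{a'}|M_{a'y}||M_{a'a}|\lesssim\mu$.
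Since $w\asymp w_y$ on $B_y$ and $w_y\ge e^{-\ell^2}$, the row of $T^\circ/w_y$ at $y$, restricted to $B_y$, is a deterministic vector of the type in Step 2.
It is therefore likely that
\begin{equation}
\max_u|(T^\circ q^u)_y|\lesssim\Theta w_y\qquad\text{for all }y\in U,
\label{Tq}
\end{equation}
and that the first bound in \eqref{law} holds throughout $U$.

We apply Lemma~\ref{l:conc} to $F_u=\langle q^u,T^\circ q^u\rangle$, with $F_{uy}=\bar q^u_y(T^\circ q^u)_y$.
Equations~\eqref{diff} and \eqref{Tq} give
\[
\sum_{y\in U}g_{yu}|\Delta_y(T^\circ q^u)_y|
\lesssim\sum_{y\in U}w_yg_{yu}\Big(\Theta g_{yu}+\mu\sum_{a\in B_y}g_{ay}^2g_{au}\Big)+N^Ce^{-\ell^3}\lesssim\Theta ,
\]
by the Schur test and $\cM_x\le L^2$.
With \eqref{center}, this gives $\cB_u\lesssim\Theta$.
The operator bound on $T^\circ$ gives $\sum_yg_{yu}|(T^\circ q^u)_y|\le C\cM_x$, so $\sum_y|\Delta_yF_{uy}|\lesssim1$.
For $y\in U\setminus\{u\}$, Eqs.~\eqref{center} and \eqref{diff} give $\|1_U\Delta_yq^u\|_w\lesssim\Theta$, and hence $|\Delta_yF_u|\lesssim\Theta$.
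Therefore $\cV_u\lesssim\Theta$, and it is likely that $\max_u|F_u|\lesssim\sqrt{p\Theta}=N^{-0.22}$.

In the norm $\|\cdot\|_w$, the vector $\hat q$ differs from $1_U(c_ue_u+q^u)$ by $\lesssim\Theta$.
The cross term between $e_u$ and $q^u$ is bounded by \eqref{Tq}.
Thus, for all $u$,
\begin{equation}
\Big|\langle\hat q,T\hat q\rangle-\sum_{y\in U}T_{yy}|c_u\delta_{yu}+q^u_y|^2\Big|\lesssim N^{-0.22}.
\label{fick}
\end{equation}

We now use the fact that almost every jump leads away from $x$.
Fix $y\in U$, and consider the coordinate $i$ together with the coordinates in which $y$ differs from $x$.
By \eqref{loc}, the sites $a$ that differ from $y$ in one of these coordinates carry $\sum_a|M_{ay}|^2\lesssim\mu^2$.
They also carry $\sum_aw_a|M_{ay}|^2\lesssim\mu^2w_y$.
Every other $a\ne y$ satisfies $\chi_a\le e^{-1/L}\chi_y$.
Moreover, $\sum_{a\ne y}|M_{ay}|^2=\tr|M|^2-|m|^2\ge c$ by \eqref{A2}.
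Hence $T_{yy}\ge c\chi_y/L-\ell^C\mu^2w_y$.
Combining this with \eqref{ward} and \eqref{fick},
\[
\frac cL\sum_y\chi_yg_{yu}^2\le\chi_ud_u^2\im G_{uu}+\ell^CN^{-0.22}.
\]
The first term on the right is at most $C$ for $u\in U$ and is negligible otherwise.
It vanishes for $u=x$ and the second choice of $\chi$.
The last two bounds in \eqref{law} are therefore likely.

\para{Step 4: lowering $\eta$}
For $1\le\eta\le2$, every site is good.
Indeed, $\Omega_x\in\cK$ by the choice of $\cK$.
Also, Lemma~\ref{l:loc} applies to $G$ itself, so \eqref{crude} and \eqref{ball} give $\sum_yg_{yu}^2\le CL$.

Now let $\eta\le1$, and suppose that the bound $P$ holds at each $\eta'\in[\eta,2]$.
Apply Steps 1--3 on a grid of spacing $N^{-C}$ that contains $\eta$.
Then it is likely that $|\Omega_x-\omega_2|\le\Theta$ at $\eta$, and that $\cM_x\le CL$ on all of $[\eta,2]$.
We claim that $x$ is then good at every $\eta'\in[(1-\ell^{-3})\eta,\eta]$.

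The function $z\mapsto\Omega_x$ maps $\Cp$ into itself.
It therefore moves by $O(\ell^{-3})$ in hyperbolic distance and stays in $\cK$.
For each $u$, consider the vector $(\sqrt{w_y}\,d_yd_uG_{yu}(E+i\eta'))_{y\ne u}$.
It is analytic and bounded by $N^C$ in the complex disc $|\eta'-\eta|\le\eta/2$.
Its Taylor polynomial of degree $n=O(\ell)$ approximates it within $1$ for $|\eta'-\eta|\le\eta/4$, and has norm at most $C\sqrt L$ on $[\eta,5\eta/4]$.
By the extremal property of Chebyshev polynomials, this bound grows by at most $\exp(Cn\ell^{-3/2})\le2$ at distance $\ell^{-3}\eta$ from that interval.
Hence $\cM_x\le C'L\le L^2$, which proves the claim.

Starting from $P=0$, we reach $\eta=N^{-2}$ in $O(\ell^4)$ steps.
Each step replaces $P$ by $e^{\ell^C}(P+e^{-p})$, with the same $C$.
The probability that \eqref{law} fails is thus at most $e^{\ell^{C'}-p}\le e^{-p/2}$, which proves Lemma~\ref{l:law}.

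\begin{thebibliography}{99}
\bibitem{Der81} B. Derrida, Phys. Rev. B {\bf 24}, 2613 (1981).
\bibitem{Shi24} N. Shiraishi, {\it Exactly solvable quantum spin-glass model with 1RSB-fullRSB transition}, arXiv:2410.03079.
\bibitem{MW20} C. Manai and S. Warzel, J. Stat. Phys. {\bf 180}, 654 (2020).
\bibitem{MW23} C. Manai and S. Warzel, {\it Spectral analysis of the quantum random energy model}, arXiv:2202.00334.
\bibitem{DM26} G. De Palma and E. Mingione, {\it Exponential mixing time for the Davies dynamics of the quantum random energy model}, arXiv:2611.08064.
\bibitem{LPS14} C. R. Laumann, A. Pal, and A. Scardicchio, Phys. Rev. Lett. {\bf 113}, 200405 (2014).
\bibitem{Bir21} G. Biroli, D. Facoetti, M. Schir\'o, M. Tarzia, and P. Vivo, {\it Out of equilibrium phase diagram of the quantum random energy model}, arXiv:2009.09817.
\bibitem{Lun26} A. Lunkin, {\it Thermalisation as diffusion in Hilbert space}, arXiv:2603.12234.
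\bibitem{Sov67} P. Soven, Phys. Rev. {\bf 156}, 809 (1967).
\bibitem{Vel69} B. Velick\'y, Phys. Rev. {\bf 184}, 614 (1969).
\bibitem{VV92} R. Vlaming and D. Vollhardt, Phys. Rev. B {\bf 45}, 4637 (1992).
\bibitem{NS95} P. Neu and R. Speicher, J. Stat. Phys. {\bf 80}, 1279 (1995).
\bibitem{ESY07} L. Erd\H{o}s, M. Salmhofer, and H.-T. Yau, {\it Quantum diffusion for the Anderson model in the scaling limit}, arXiv:math-ph/0502025.
\bibitem{BDH25} A. Black, R. Drogin, and F. Hern\'andez, {\it Self-consistent equations and quantum diffusion for the Anderson model}, arXiv:2506.06468.
\bibitem{And26} {\it Delocalization and bulk universality for finite-volume Anderson models at weak disorder}, arXiv:2612.36895.
\bibitem{VM11} P. Vidal and G. Mahler, {\it Relaxation of a simple quantum random matrix model}, arXiv:1111.3242.
\bibitem{BB07} S. T. Belinschi and H. Bercovici, J. Anal. Math. {\bf 101}, 357 (2007).
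\bibitem{EKYY13} L. Erd\H{o}s, A. Knowles, H.-T. Yau, and J. Yin, Commun. Math. Phys. {\bf 323}, 367 (2013).
\bibitem{OD14} R. O'Donnell, {\it Analysis of Boolean Functions} (Cambridge University Press, 2014), Chap.~9. We use $\|F\|_r\le(r-1)^{n/2}\|F\|_2$ for $r\ge2$ and polynomials $F$ of degree at most $n$ in independent uniform signs.
\bibitem{Cha07} S. Chatterjee, Probab. Theory Relat. Fields {\bf 138}, 305 (2007).
\end{thebibliography}

\end{document}
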